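\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\content}{\mathrm{content}}
\newcommand{\cut}{{\upharpoonright}}
\newcommand{\pow}[1]{[#1]_{\mathbf{ind}}}
\newcommand{\Txt}{\mathbf{Txt}}\newcommand{\G}{\mathbf{G}}
\newcommand{\Psd}{\mathbf{Psd}}\newcommand{\Sd}{\mathbf{Sd}}
\newcommand{\It}{\mathbf{It}}\newcommand{\Td}{\mathbf{Td}}
\newcommand{\Ex}{\mathbf{Ex}}\newcommand{\Bc}{\mathbf{Bc}}
\newcommand{\Cons}{\mathbf{Cons}}\newcommand{\Wb}{\mathbf{Wb}}
\newcommand{\Conv}{\mathbf{Conv}}\newcommand{\SemConv}{\mathbf{SemConv}}
\newcommand{\WMon}{\mathbf{WMon}}\newcommand{\Mon}{\mathbf{Mon}}
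\newcommand{\SMon}{\mathbf{SMon}}\newcommand{\Caut}{\mathbf{Caut}}
\newcommand{\CautTar}{\mathbf{Caut}_{\mathbf{Tar}}}
\newcommand{\SDec}{\mathbf{SDec}}\newcommand{\Dec}{\mathbf{Dec}}
\newcommand{\SNU}{\mathbf{SNU}}\newcommand{\NU}{\mathbf{NU}}
\newcommand{\True}{\mathbf{T}}

\title{One Learner for the Maps of Indexable Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berger et al.\ determined how the common learning restrictions relate when indexed families are learned from positive data with a free choice of hypothesis space. Their main result is that all of these restrictions, other than monotonicity and strong monotonicity, collapse to two learning powers. We give a short proof which replaces their successive simulations by a single learner. It outputs the least index $i$, not yet discarded, whose language contains the data and has no unseen element below $i$.

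This learner has the required properties simultaneously and on all texts. As a result, the same proof answers the three open problems of Berger et al.
\end{abstract}

\section{Introduction}

In \emph{inductive inference}, an algorithm reads an endless listing of a set of natural numbers and has to settle on a description of that set. Suppose, for example, that the set is known to have the form $\{n,n+1,\dots\}$. The algorithm can take the least number read so far for $n$. It may have to revise this guess several times, but from some point on it is right. Gold~\cite{Gold67} turned this notion of success into the criterion now written $\Txt\G\Ex$. We consider it for \emph{indexed families}, whose members are uniformly decidable, and we let the learner use any indexed family as its hypothesis space. See~\cite{LZZ08} for a survey.

Many variants of the criterion limit what a learner remembers or when it may change its mind. A \emph{map} records all pairwise relations within a group of such variants~\cite{KP16}. Berger et al.~\cite{BBD20} completed the map of the \emph{delayable} restrictions for full-information ($\G$) and set-driven ($\Sd$) learners of indexed families, shown in Figure~\ref{fig:map}. They take the three lowest levels and the separations from Lange and Zeugmann~\cite{LZ96}. Their own theorem, and our subject, is the collapse within each of the two highest levels.

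\begin{figure}[ht]
\centering
\begin{tabular}{c|l|l}
level & $\G$-learners & $\Sd$-learners\\ \hline
5 & $\True,\NU,\SNU,\Dec,\SDec$ & \\
4 & $\Wb,\Conv,\SemConv,\WMon,\Caut,\CautTar$ & all but $\Mon,\SMon$\\
3 & $\Mon$ & \\
2 & & $\Mon$\\
1 & $\SMon$ & $\SMon$
\end{tabular}
\caption{The delayable map for $\Ex$-learning. Criteria on one level are equally powerful, and the power grows strictly from each level to the next.}
\label{fig:map}
\end{figure}

The proof in~\cite{BBD20} uses three transformations of learners for level~4 and two for level~5. These rest on a translation between hypothesis spaces and decision programs, on making learners total and consistent, on Fulk's normal form~\cite{Fulk90}, and on the theorem of~\cite{LZ96} that set-driven learners can be made conservative. We need none of this. In Sections~\ref{sec:learner} and~\ref{sec:map} we prove from the definitions that
\begin{align*}
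\pow{\tau(\Cons\Wb)\Txt\Sd\Ex}&=\pow{\Txt\G\CautTar\Bc}=\pow{\Txt\Sd\Bc},\\
\pow{\tau(\Cons\SDec)\Txt\Psd\Ex}&=\pow{\Txt\G\Bc}.
\end{align*}
Every criterion on level~4 is sandwiched by the first line, and every criterion on level~5 by the second.

The proof has two ideas. First, we let the index of a hypothesis also bound the evidence needed to conjecture it. Then a smaller index can never displace a hypothesis that has not been refuted. Second, we alter each discarded hypothesis so that it differs from all the others. Then a learner that never returns to an index never returns to a language.

Several ingredients are old. Tell-tales, their extraction from locking sequences, and learning by the least index whose tell-tale has appeared are due to Angluin~\cite{Angluin80}. The closest earlier work is that of Lange and Zeugmann~\cite{LZ93,LZ96}, who characterize conservative learning by computable tell-tales and show that it is as powerful as set-driven learning. Initial segments serve as tell-tales for automatic classes in~\cite{JLS12}. Our second idea is a form of \emph{poisoning}~\cite{CK16}. Berger et al.\ poison against the target languages, which gives strong non-U-shapedness, whereas we poison against the hypotheses themselves. For related results on non-U-shaped learning of indexed families see~\cite{JSY08}, and for witness-based learning of arbitrary classes see~\cite{DK20b}.

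Sections~\ref{sec:cons} and~\ref{sec:conv} are not part of the main proof. There we derive the consistency theorem and the second map of~\cite{BBD20}, adding standard arguments for the few cases outside the two equations. Along the way we answer the three open problems stated in the arXiv version of that paper. We begin by fixing notation.

\section{Preliminaries}

Our criteria and their names are those of~\cite{BBD20}, where the origin of each can be found.

\subsection{Language Learning in the Limit}

For $X\subseteq\N$ we write $X\cut n=\{x\in X\mid x<n\}$, and $X(x)\in\{0,1\}$ for the characteristic function. We fix a computable bijection $\langle\cdot,\cdot,\cdot\rangle\colon\N^3\to\N$ and identify finite objects with numbers. For a computably enumerable (c.e.) set $W$, let $W_t$ be the finite part enumerated within $t$ steps. A sequence $(L_k)_{k\in\N}$ is an \emph{indexed family} if $L_k(x)$ is computable from $k$ and $x$. Throughout, $\La=\{L_k\mid k\in\N\}$ is such a family.

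A \emph{text} is a function $T\colon\N\to\N\cup\{\#\}$. The \emph{content} of a text or finite sequence is the set of numbers in it, and $T$ is a text \emph{for} its content. A finite sequence is \emph{over} $L$ if its content is a subset of $L$. We write $T[t]$ for the first $t$ entries of $T$ and put $D_t=\content(T[t])$.

A \emph{learner} is a partial computable function $h$. Its hypothesis $p(t)$ at time $t$ is $h(T[t])$ for a \emph{full-information} learner ($\G$), $h(D_t,t)$ for a \emph{partially set-driven} one ($\Psd$), and $h(D_t)$ for a \emph{set-driven} one ($\Sd$). Hypotheses are indices in an indexed family, the \emph{hypothesis space}. Let $P_t$ be the language with index $p(t)$, and let $L=\content(T)$.

All restrictions require $p$ to be total. \emph{Behaviorally correct} learning ($\Bc$) asks that $P_t=L$ for almost all $t$. \emph{Explanatory} learning ($\Ex$) also asks that $p$ be eventually constant. The restriction $\True$ asks nothing further. The others ask the following for all $s\le t\le u$.
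\begin{center}
\begin{tabular}{lll}
$\Cons$ & consistent & $D_t\subseteq P_t$\\
$\Wb$ & witness-based & $p(s)\ne p(t)\Rightarrow (D_u\cap P_u)\setminus P_s\ne\emptyset$\\
$\Conv$ & conservative & $D_{t+1}\subseteq P_t\Rightarrow p(t)=p(t+1)$\\
$\SemConv$ & semantically conservative & $D_{t+1}\subseteq P_t\Rightarrow P_t=P_{t+1}$\\
$\WMon$ & weakly monotone & $D_t\subseteq P_s\Rightarrow P_s\subseteq P_t$\\
$\Caut$ & cautious & $\neg(P_t\subsetneq P_s)$\\
$\CautTar$ & target-cautious & $\neg(L\subsetneq P_s)$\\
$\SDec$ & strongly decisive & $P_s=P_u\Rightarrow p(s)=p(t)$\\
$\Dec$ & decisive & $P_s=P_u\Rightarrow P_s=P_t$\\
$\SNU$ & strongly non-U-shaped & $P_s=P_u=L\Rightarrow p(s)=p(t)$\\
$\NU$ & non-U-shaped & $P_s=P_u=L\Rightarrow P_s=P_t$\\
$\Mon$ & monotone & $P_s\cap L\subseteq P_t$\\
$\SMon$ & strongly monotone & $P_s\subseteq P_t$
\end{tabular}
\end{center}
Juxtaposition means conjunction. We write $\La\in\pow{\tau(\alpha)\Txt\beta\delta}$ if, for some hypothesis space, some $\beta$-learner satisfies $\alpha$ on all texts and $\delta$ on all texts for members of $\La$. Without $\tau(\alpha)$, the learner may diverge on the other texts. The prefix $\R$ requires it to be total.

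\subsection{Implications and Locking Sequences}\label{sec:basic}

We group the restrictions as
\[
\Delta_0=\{\Wb,\Conv,\SemConv,\WMon,\Caut,\CautTar\},\quad
\Delta_1=\{\SDec,\Dec,\SNU,\NU,\True\}.
\]
The table gives $\Wb\Rightarrow\Conv\Rightarrow\SemConv\Rightarrow\WMon$. It also shows that $\Wb$ implies $\Caut$ and $\SDec$, and that $\SDec$ implies all of $\Delta_1$. Under $\Bc$, both $\WMon$ and $\Caut$ imply $\CautTar$: take $t\ge s$ with $P_t=L$. So, under $\Bc$, the restriction $\Wb$ implies all of $\Delta_0\cup\Delta_1$, and each member of $\Delta_0$ implies $\CautTar$.

If a learner $\Bc$-learns $L$, then it has a \emph{locking sequence} for $L$~\cite{BB75}. This is a sequence $\sigma$ over $L$ such that the learner conjectures $L$ on every extension of $\sigma$ over $L$, including $\sigma$ itself. Otherwise we could alternately extend to a wrong conjecture and append the next entry of a fixed text for $L$, and the learner would fail on the resulting text. For an $\Ex$-learner, the same argument gives a locking sequence after which the index does not change either.

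\section{Learning Indexed Families with Tell-Tale Systems}\label{sec:learner}

In this section we construct the learner. It works with a list of hypotheses, some of which are discarded over time. For a hypothesis that is never discarded, its elements below its own index must form a tell-tale in the sense of Angluin.

\begin{definition}
A \emph{tell-tale system} for $\La$ consists of an indexed family $(H_i)_{i\in\N}$ and a c.e.\ set $W$ of \emph{discarded} indices such that, for every $L\in\La$,
\begin{enumerate}
\item[(T1)] some $i\notin W$ has $H_i=L$, and
\item[(T2)] no $i\notin W$ has $H_i\cut i\subseteq L\subsetneq H_i$.
\end{enumerate}
\end{definition}

We first add the finite sets, so that the learner always has something to output. Then we poison the discarded hypotheses, which is harmless because the definition says nothing about them.

\begin{lemma}\label{lem:normal}
If $\La$ has a tell-tale system, then it has one in which, moreover,
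\begin{enumerate}
\item[\textup{(T3)}] every finite set is $H_i$ for some $i\notin W$, and
\item[\textup{(T4)}] $H_i\ne H_j$ whenever $i\in W$ and $j\ne i$.
\end{enumerate}
If the first system has $W=\emptyset$, so does the second.
\end{lemma}

\begin{proof}
Rename every index $i$ to $2i$, also in $W$, and give each finite set $D$ the odd index $1+2\sum_{x\in D}2^x$. This yields (T3). Condition (T2) persists at even indices because the cut has only moved up. It holds at odd indices because the cut removes nothing there.

Now replace the family obtained by
\[
H_i'(x)=\begin{cases}
1-H_j(x),&\text{if $x=\langle i,j,t\rangle$ and $i\in W_t$};\\
H_i(x),&\text{otherwise.}
\end{cases}
\]
Nothing changes for $i\notin W$, so (T1)--(T3) persist. If $i\in W_t$ and $j\ne i$, then $x=\langle i,j,t\rangle$ has $H'_i(x)=1-H_j(x)$ and $H'_j(x)=H_j(x)$. This yields (T4).
\end{proof}

The learner picks the least index that fits the data. When it outputs $i$, it has seen all of $H_i\cut i$. Further data from $H_i$ bring nothing new below $i$, and so they cannot make a smaller index fit.

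\begin{theorem}\label{thm:learner}
If $\La$ has a tell-tale system, then $\La\in\pow{\tau(\Cons\SDec)\Txt\Psd\Ex}$. If it has one with $W=\emptyset$, then $\La\in\pow{\tau(\Cons\Wb)\Txt\Sd\Ex}$.
\end{theorem}

\begin{proof}
Take a system as in Lemma~\ref{lem:normal}, use $(H_i)_{i\in\N}$ as the hypothesis space, and let
\[
h(D,t)=\min\{\,i\notin W_t\mid H_i\cut i\subseteq D\subseteq H_i\,\}.
\]
The condition is decidable, and by (T3) some $i$ meets it. So $h$ is total, computable and consistent. Fix any text. Say that $i$ \emph{fits} at time $t$ if it meets the condition for $(D_t,t)$. We claim that, for $s\le t$,
\begin{equation}\label{eq:stay}
p(s)=i,\quad i\notin W_t,\quad D_t\subseteq H_i\qquad\Longrightarrow\qquad p(t)=i.
\end{equation}
Indeed, $i$ still fits at time $t$, so $j=p(t)$ is at most $i$. Then $j\notin W_s$ and
\[
H_j\cut j\;\subseteq\; D_t\cut j\;\subseteq\; H_i\cut i\;\subseteq\; D_s\;\subseteq\; D_t\;\subseteq\; H_j .
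\]
So $j$ already fits at time $s$, and $j=i$.

\emph{Convergence.} Suppose that the text is for $L\in\La$. By (T1) there is a least $i\notin W$ with $H_i=L$, and it fits at almost all times. Any $j$ that fits infinitely often has $j\notin W$ and $H_j\cut j\subseteq L\subseteq H_j$. By (T2) this gives $H_j=L$, so $j\ge i$. Hence $p$ converges to $i$.

\emph{Strong decisiveness.} If $j<i$ and $H_j=H_i$, then $j\notin W$ by (T4). So $j$ fits whenever $i$ does, and $i$ is never output. Thus distinct outputs name distinct languages. Now let $s\le t\le u$ and $P_s=P_u$. Then $p(s)$ and $p(u)$ are the same index $i$. As $i\notin W_u\supseteq W_t$ and $D_t\subseteq D_u\subseteq H_i$, we get $p(t)=i$ from~\eqref{eq:stay}.

\emph{The case $W=\emptyset$.} Here $h$ ignores $t$, so it is set-driven. If $s\le t\le u$ and $p(s)\ne p(t)$, then~\eqref{eq:stay} gives an element of $D_t\setminus P_s$. This element lies in $D_u\subseteq P_u$, so $h$ is witness-based.
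\end{proof}

\section{The Delayable Map from Tell-Tale Systems}\label{sec:map}

It remains to obtain a tell-tale system from a given learner. We create one hypothesis for each candidate locking sequence. The first case below is Angluin's argument~\cite{Angluin80}, and the second follows the conservative case in~\cite{LZ93}. The third is a forward search as in~\cite{KS95,DK20a,BBD20}. We run it inside a member of $\La$, where even a partial learner must halt.

\begin{lemma}\label{lem:extract}
Every $\La\in\pow{\Txt\G\Bc}$ has a tell-tale system. If $\La\in\pow{\Txt\G\CautTar\Bc}$ or $\La\in\pow{\Txt\Sd\Bc}$, then it has one with $W=\emptyset$.
\end{lemma}

\begin{proof}
Let $B(\sigma)$ be the language that the given learner conjectures on $\sigma$. For $\sigma$ over any member of $\La$ it is defined, and decidable uniformly in $\sigma$.

For $i=\langle k,\sigma,n\rangle$ let $K_i=L_k$. Let $\sigma_i=\sigma$ if $\sigma$ is over $K_i\cut i$, and let $\sigma_i$ be empty otherwise. Thus
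\[
F_i:=\content(\sigma_i)\subseteq K_i\cut i .
\]
Since $n$ is arbitrary, each $L\in\La$ has an index $i$ such that $K_i=L$ and $\sigma_i$ is a locking sequence for $L$. In each of the following constructions such an index has $i\notin W$ and $H_i=L$, which is (T1). To check (T2), we suppose in each case that $L\in\La$ and
\[
H_i\cut i\subseteq L\subsetneq H_i .
\]

\emph{Case 1: The learner is arbitrary.} Let $H_i=K_i$. Put $i$ into $W$ if $B(\rho)\ne K_i$ for some extension $\rho$ of $\sigma_i$ over $K_i$. This is a c.e.\ condition. For $L$ as above we have $F_i\subseteq L$. As $L$ is learned, $\sigma_i$ has an extension $\rho$ over $L$ with $B(\rho)=L\subsetneq K_i$. So $i\in W$.

\emph{Case 2: The learner is target-cautious.} Let $W=\emptyset$. Let $H_i=B(\sigma_i)$ if $F_i\subseteq B(\sigma_i)$, and $H_i=\emptyset$ otherwise. For $L$ as above, $H_i$ is nonempty, so $F_i\subseteq H_i\cut i\subseteq L\subsetneq B(\sigma_i)$. Then $\sigma_i$ begins a text for $L$ on which $\CautTar$ fails, a contradiction.

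\emph{Case 3: The learner is set-driven.} Write $B(D)$ for its conjecture on the set $D$. Call $m$ \emph{good} for $i$ if
\[
K_i\cut m\subseteq B(D)\quad\text{for all $D$ with }F_i\subseteq D\subseteq K_i\cut m .
\]
Let $W=\emptyset$, and let $H_i$ be the union of the sets $K_i\cut m$ with $m$ good for $i$. Goodness is decidable and passes to smaller $m$. So $x\in H_i$ if and only if $x\in K_i$ and $x+1$ is good, and the $H_i$ form an indexed family. For $L$ as above pick $x\in H_i\setminus L$. Then $x\ge i$, so $i$ is good and $F_i\subseteq K_i\cut i=H_i\cut i\subseteq L$. As $L$ is learned, some finite $D$ has $F_i\subseteq D\subseteq L$ and $B(D)=L$. The finite set $D\cup\{x\}\subseteq H_i$ lies in $K_i\cut m$ for some good $m$. Hence $x\in B(D)=L$, a contradiction.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
We have
\begin{align}
\pow{\tau(\Cons\Wb)\Txt\Sd\Ex}&=\pow{\Txt\G\CautTar\Bc}=\pow{\Txt\Sd\Bc},\label{eq:low}\\
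\pow{\tau(\Cons\SDec)\Txt\Psd\Ex}&=\pow{\Txt\G\Bc}.\label{eq:high}
\end{align}
Consequently, for $\beta\in\{\G,\Psd,\Sd\}$, $\delta\in\Delta_0\cup\Delta_1$ and $\delta'\in\{\Ex,\Bc\}$,
\[
\pow{\tau(\Cons)\Txt\beta\delta\delta'}=\pow{\R\Txt\beta\delta\delta'}=\pow{\Txt\beta\delta\delta'}.
\]
This learning power is $\pow{\Txt\Sd\Ex}$ if $\beta=\Sd$ or $\delta\in\Delta_0$, and it is $\pow{\Txt\G\Ex}$ otherwise.
\end{theorem}

\begin{proof}
In~\eqref{eq:low} and in~\eqref{eq:high}, the leftmost class is contained in the others by Section~\ref{sec:basic}. Lemma~\ref{lem:extract} and Theorem~\ref{thm:learner} give the reverse inclusions. If $\beta=\Sd$ or $\delta\in\Delta_0$, then Section~\ref{sec:basic} places the three classes of the second statement between the leftmost class of~\eqref{eq:low} and one of the other two. Otherwise it places them between the two sides of~\eqref{eq:high}.
\end{proof}

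This proves the collapses on levels~4 and~5. Equation~\eqref{eq:high} also shows that strongly decisive learners can be taken partially set-driven, which answers Open Problem~2 of~\cite{BBD20}.

To place these levels in the map we quote, as~\cite{BBD20} does, the following results. They played no part in the proof above.

\begin{theorem}[Lange and Zeugmann~\cite{LZ96}]\label{thm:LZ}
We have $\pow{\Txt\Sd\Ex}\subsetneq\pow{\Txt\G\Ex}$ and
\begin{align*}
\pow{\Txt\Sd\SMon\Ex}&=\pow{\Txt\G\SMon\Ex}\subsetneq\pow{\Txt\Sd\Mon\Ex}\\
&\subsetneq\pow{\Txt\G\Mon\Ex}\subsetneq\pow{\Txt\Sd\WMon\Ex}.
\end{align*}
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:LZ} together give every relation in Figure~\ref{fig:map}.

\section{Learning Consistently under Each Restriction}\label{sec:cons}

Berger et al.\ make learners consistent by three constructions, chosen according to the restriction to be preserved. Theorem~\ref{thm:main} leaves only $\Mon$ and $\SMon$. For these we repeat their patching argument, which comes from~\cite{KSS17}.

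\begin{corollary}
For $\beta\in\{\G,\Psd,\Sd\}$, $\delta\in\Delta_0\cup\Delta_1\cup\{\Mon,\SMon\}$ and $\delta'\in\{\Ex,\Bc\}$, we have
\[
\pow{\tau(\Cons)\Txt\beta\delta\delta'}=\pow{\R\Txt\beta\delta\delta'}.
\]
\end{corollary}

\begin{proof}
It remains to make a total learner with $\delta\in\{\Mon,\SMon\}$ consistent. Let $(A_e)_{e\in\N}$ be its hypothesis space. For finite $E$, let the pair $(e,E)$ be an index of $A_e\cup E$. Where the learner outputs $e$ at time $t$, output $(e,D_t\setminus A_e)$ instead. This names $A_e\cup D_t$, so it is consistent, and $\delta$ is preserved because $D_t$ grows with $t$. Once $e$ is correct the output is $(e,\emptyset)$, so $\delta'$ is preserved too.
\end{proof}

The cases $\delta\in\{\NU,\SNU,\Dec,\SDec\}$ answer Open Problem~1 of~\cite{BBD20} positively.

\section{Comparing Convergence Criteria}\label{sec:conv}

Theorem~\ref{thm:main} shows that $\pow{\Txt\Sd\Ex}=\pow{\Txt\Sd\Bc}$ even for partial learners, which answers Open Problem~3 of~\cite{BBD20}. It also gives the collapses for $\G$, $\Psd$ and $\Sd$ in the second map of that paper, which compares $\Ex$ with $\Bc$ for total learners.

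That map has two more kinds of learner. An \emph{iterative} learner $g$ ($\It$) starts from a fixed hypothesis and sets $p(t+1)=g(p(t),T(t))$. A \emph{transductive} learner $g$ ($\Td$) starts from the symbol ``?''. It sets $p(t+1)=g(T(t))$ unless this value is ``?'', in which case $p(t+1)=p(t)$. For completeness we include them. The inclusion of $\It$ in $\Sd$, which goes back to~\cite{KS95}, is one more use of Theorem~\ref{thm:learner}. The remaining arguments are the standard ones, see~\cite{BBD20,JORS99}.

\begin{corollary}
For $\beta\in\{\G,\Psd\}$ and $\delta'\in\{\Ex,\Bc\}$, we have
\begin{align*}
\pow{\R\Txt\Td\Ex}&=\pow{\R\Txt\Td\Bc}\subsetneq\pow{\R\Txt\It\Ex}\\
&\subsetneq\pow{\R\Txt\Sd\Ex}=\pow{\R\Txt\Sd\Bc}\\
&\subsetneq\pow{\R\Txt\beta\delta'}=\pow{\R\Txt\It\Bc}.
\end{align*}
\end{corollary}

\begin{proof}
Theorems~\ref{thm:main} and~\ref{thm:LZ} give the relations among $\Sd$, $\Psd$ and $\G$. Below, $g$ is a total learner for $\La$ with hypothesis space $(A_e)_{e\in\N}$.

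If $g$ is a $\G$-learner, use each sequence $\sigma$ as an index of $A_{g(\sigma)}$. The iterative learner that appends each datum to its hypothesis conjectures the same languages as $g$. This gives the last equality.

If $g$ is an iterative $\Ex$-learner, take $\sigma_i$ and $F_i$ as in Lemma~\ref{lem:extract}, let $e_i$ be the hypothesis after $\sigma_i$, and put $W=\emptyset$ and
\[
H_i=F_i\cup\{x\in A_{e_i}\mid g(e_i,x)=g(e_i,\#)=e_i\}.
\]
Locking sequences give (T1). Suppose that $H_i\cut i\subseteq L\subsetneq H_i$ with $L\in\La$. Then $F_i\subseteq L$ and $g(e_i,\#)=e_i$. So $g$ keeps $e_i$ on a text for $L$ that continues $\sigma_i$ with $L\setminus F_i$ and pauses. Hence $A_{e_i}=L$ and $H_i\subseteq L$, a contradiction. So (T2) holds, and Theorem~\ref{thm:learner} gives a total set-driven learner.

For strictness, take the class consisting of $\N\setminus\{0\}$ and all finite sets containing $0$. A set-driven learner conjectures $\N\setminus\{0\}$ until it sees $0$, and the data from then on. An iterative $\Ex$-learner would have a locking sequence $\sigma$ for $\N\setminus\{0\}$. For positive $x\notin\content(\sigma)$ it would reach the same limit on $\sigma0^\infty$ and on $\sigma x0^\infty$, and so fail on one of them.

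Finally let $g$ be a transductive $\Bc$-learner and $L\in\La$. Any $y\in L\cup\{\#\}$ can recur forever in a text for $L$, so $g(y)$ is ``?'' or an index of $L$. Therefore $g$ cannot learn the class of all finite sets, which is iteratively $\Ex$-learnable. If $g(\#)$ is not ``?'', then $\La$ has one member and a constant learner suffices. Otherwise replace each output $g(x)=e$ other than ``?'' by $g(x')$, where $x'$ is the least element of $A_e\cup\{x\}$ on which $g$ is not ``?''. On texts for $L$ this is always the same index of $L$, which gives $\Ex$.
\end{proof}

\end{document}
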